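# Breaking the √T Barrier in Adversarial Kernelized Bandits When Every Reward Function Lasts Two Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies adversarial kernelized bandits, where the known regret rate is $\tilde O(\sqrt{T\gamma_T})$ for horizon $T$ and maximum information gain $\gamma_T$. We show that this rate collapses if each reward function is kept for at least two consecutive rounds, even when the change times are hidden. For a general kernel and an oblivious adversary, our algorithm has regret $\tilde O(\Gamma(T^2))$, where $\Gamma(n)=\min_\tau\{\gamma_\tau+n/\tau\}$. This is $O((\log T)^{d+2})$ for the squared exponential (SE) kernel and $\tilde O(T^{d/(\nu+d)})$ for the $\nu$-Matérn kernel. Each round that violates the condition adds only a constant. We also prove an $\tilde\Omega(\Gamma(T))$ lower bound for every kernel whose function space contains the constants, and we construct kernels on which the upper bound is tight up to logarithms.

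## 1 Introduction

Kernelized bandits (KB) model the sequential optimization of nonlinear rewards that lie in a reproducing kernel Hilbert space (RKHS). In the adversarial version, the reward function may change over time, and the learner sees its exact value at one point per round. Iwazaki [10] and, concurrently, Zhang et al. [21] obtained $\tilde O(\sqrt{T\gamma_T})$ regret. Iwazaki also proved nearly matching lower bounds for the SE and Matérn kernels, using an environment that redraws the function in every round. However, an environment can be unpredictable and still change less often than the learner acts.

We ask how much regret remains when the environment is slower by the smallest possible margin: every function is kept for at least two rounds. The function may still change about $T/2$ times, arbitrarily and at hidden times. Bounds based on variation or on the number of changes therefore stay of order $\sqrt T$ or larger. We show that the regret for the SE kernel is nevertheless polylogarithmic. To our knowledge, this is new even for multi-armed and linear bandits.

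**Contributions.** Call a round *isolated* if its reward function differs from both the previous and the next one. Let $S$ count these rounds.

- In Sec. 3, we propose **Lewis-FTRL**, a follow-the-regularized-leader (FTRL) algorithm based on Lewis weights. Against any oblivious adversary, its regret is $\tilde O(\Gamma(T^2))+11S$. It makes one query per round and knows neither $S$ nor the change times.
- In Sec. 4, we obtain the same rate against an **adaptive** adversary that commits to two rounds at a time. This version tolerates inexact repetition.
- In Sec. 5, we prove **lower bounds**. For $S=0$ and any RKHS containing the constants, the minimax regret lies between $\Gamma(T)$ and $\Gamma(T^2)$ up to logarithms. The upper end is attained by some kernels, and the linear dependence on $S$ is necessary.

Tab. 1 compares these results with the previous guarantee.

**Table 1.** Regret when no round is isolated, on $\mathcal X=[0,1]^d$. Here $d'=\max\{d-2,0\}$. The SE lower bound is for the kernel with a constant offset, $(1+k_{\rm SE})/2$, to which the upper bound also applies.

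| | General kernel | SE | $\nu$-Matérn |
|---|---|---|---|
| Kernelized Exp3 [10, 21] | $\tilde O(\sqrt{T\gamma_T})$ | $\tilde O(\sqrt T)$ | $\tilde O(T^{\frac{\nu+d}{2\nu+d}})$ |
| Lewis-FTRL (**ours**) | $\tilde O(\Gamma(T^2))$ | $O((\log T)^{d+2})$ | $\tilde O(T^{\frac d{\nu+d}})$ |
| Lower bound (**ours**) | $\tilde\Omega(\Gamma(T))$ | $(\log T)^{d-\frac12-o(1)}$ | $\tilde\Omega(T^{\max\{\frac d{2\nu+2d},\frac{d'}{\nu+d'}\}})$ |

### 1.1 Related works

Adversarial KB was studied in [4, 18] before the nearly optimal algorithms of [10, 21]. For multi-armed and linear bandits, smaller regret is known when the rewards have small variation or path length [3, 9, 20]. Both quantities can be linear in $T$ in our setting. Qian and Wei [15] exploit exact feedback to control static and dynamic regret simultaneously.

Other work gives the learner extra queries. Two-point feedback [1, 7] allows two simultaneous evaluations of one function. Closest in spirit, Bhaskara et al. [2] let the learner probe several actions before committing, and they use the resulting gain to beat $\sqrt T$ in full-information problems and stochastic bandits. Our learner has no free probes and is not told which observations come from the same function.

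From a technical perspective, several ingredients have earlier sources.

- Keeping an action with a probability that increases with its observed reward is Cover's guessing rule [6]. A related bias toward the last action appears in [3].
- Stability proportional to a squared residual is known for the log-barrier [20], whose cost is linear in the number of actions. To remove that cost, we adapt Lewis weights [5, 13] and the Lewis-weight barrier of Lee and Sidford [12].
- Our optimistic correction of the regularization bias follows [10, 21].
- Our lower bounds combine noise inside the RKHS [10], a common random shift [8], bump functions [16], and the design-based hard functions of Ma and Scarlett [14].

## 2 Preliminaries

**Problem setting.** At round $t\in[T]$, with $T\ge3$, the learner selects $x_t\in\mathcal X$ and observes $f_t(x_t)$. As in [10], the regret is
$$\bar R_T=\sup_{x\in\mathcal X}\mathbb E\sum_{t=1}^T\big(f_t(x)-f_t(x_t)\big).$$
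Except in Sec. 4, the sequence $(f_t)$ is fixed in advance. We define
$$S=\big|\{2\le t\le T-1:\ f_t\ne f_{t-1}\text{ and }f_t\ne f_{t+1}\}\big|.$$

**Assumption 2.1.** The kernel $k$ and a constant $B\ge1$ are known. For all $t$ and $x$, we have $k(x,x)\le1$, $\|f_t\|_k\le B$, and $|f_t(x)|\le1$.

The assumption of [10] reduces to the case $B=1$ after rescaling the rewards. We write $\mathcal H_k$ for the RKHS. For a distribution $q$ on $\mathcal X$, we write $\langle q,f\rangle$, $\operatorname{Var}_q$, and $\operatorname{Cov}_q$ for the mean, variance, and covariance under $q$.

**Maximum information gain (MIG).** Let
$$\gamma_\tau=\sup_{z_1,\dots,z_\tau\in\mathcal X}\tfrac12\log\det\big(I+[k(z_i,z_j)]_{i,j}\big),\qquad \Gamma(n)=\min_{\tau\in\mathbb N_+}\{\gamma_\tau+n/\tau\}.$$
On $[0,1]^d$, the SE kernel has $\gamma_\tau=\Theta((\log\tau)^{d+1}/(\log\log\tau)^d)$, and the $\nu$-Matérn kernel has $\gamma_\tau=\Theta(\tau^{d/(2\nu+d)})$; see [14, Table 1] and the references there. Hence $\Gamma(n)=\Theta(\gamma_n)$ for SE and $\Gamma(n)=\Theta(n^{d/(2\nu+2d)})$ for Matérn.

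**Feature representation.** Suppose that $N=|\mathcal X|$ is finite. Fix $\psi:\mathcal X\to\mathbb R^N$ with $k(x,x')=\psi(x)^\top\psi(x')$. Every $f\in\mathcal H_k$ equals $\theta^\top\psi$ for some $\theta$ with $\|\theta\|_2=\|f\|_k$.

We use one standard fact [10, 17, 19]. For every $\tau$, the maximum variance reduction sequence $z_1,\dots,z_\tau$ gives a matrix $\Sigma=I+\sum_i\psi(z_i)\psi(z_i)^\top$ with
$$\tfrac12\log\det\Sigma\le\gamma_\tau,\qquad \max_x\|\psi(x)\|_{\Sigma^{-1}}^2\le4\gamma_\tau/\tau,\tag{1}$$
where $\|v\|_A^2=v^\top Av$.

Finally, set $\varphi(x)=(B\psi(x),1)\in\mathbb R^{N+1}$, so that $1\le\|\varphi(x)\|_2^2\le2B^2$. For any constant $|a|\le1$, the function $f_t-a$ equals $\theta^\top\varphi$ with $\|\theta\|_2\le\sqrt2$.

## 3 Lewis-FTRL for hidden change times

The algorithm rests on a dichotomy. If $f_t$ is nearly constant on the actions being played, then comparing two of them is nearly noiseless, and learning is fast. Otherwise, seeing the same function twice earns extra reward. Both effects are governed by $\operatorname{Var}_q(f_t)$, and we make the second pay for the first.

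**Windows.** The learner works in randomly placed windows $\{t-1,t,t+1\}$. It draws $x,z\sim q$ independently and selects one of five modes uniformly. Below, $y_1,y_2,y_3$ are the three observed rewards, and $[z:x]_p$ means playing $z$ with probability $p$ and $x$ otherwise.

| Mode | Round $t-1$ | Round $t$ | Round $t+1$ | Residual $r$ |
|---|---|---|---|---|
| 1 | $x$ | $z$ | $z$ | $(y_1-y_2)\mathbb 1\{y_2\ne y_3\}$ |
| 2 | $z$ | $x$ | $z$ | $(y_2-y_1)\mathbb 1\{y_1=y_3\}$ |
| 3 | $z$ | $z$ | $x$ | $(y_3-y_2)\mathbb 1\{y_1\ne y_2\}$ |
| 4 | $z$ | $[z:x]_{1/2+y_1/4}$ | $z$ | $0$ |
| 5 | $z$ | $z$ | $[z:x]_{1/2+(y_2-y_1)/4}$ | $0$ |

Modes 1–3 measure $f_t(x)-f_t(z)$ without knowing which neighbor shares the function $f_t$. Modes 4 and 5 collect the extra reward.

**Regularizer.** Let $\Lambda=\log(64B^4NT)$ and $\alpha=1-1/\Lambda\in[1/2,1)$. Let $\mathcal Q$ be the set of distributions with $q(x)\ge1/(NT)$ for all $x$. For positive definite $A$, define
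$$F(q,A)=\tfrac12\big(\log\det A-\operatorname{tr}(A-I)\big)-\frac1\alpha\sum_x\big(Tq(x)\|\varphi(x)\|_A\big)^\alpha,\qquad \Psi(q)=\max_{A\succ0}F(q,A).$$
Our regularizer is
$$\Phi(q)=\beta\Psi(q)+8\sum_xq(x)\log q(x),\qquad \beta=3\cdot10^4\Lambda.$$

**Estimator.** Let $A_q$ be the maximizer in $\Psi(q)$. Define
$$b_q(x)=\|\varphi(x)\|_{A_q},\qquad w_q(x)=\big(Tq(x)b_q(x)\big)^\alpha,\qquad \kappa_q(x',x)=\frac{w_q(x)}{q(x)}\,\frac{\varphi(x')^\top A_q\varphi(x)}{b_q(x)^2}.$$
The numbers $w_q(x)$ are regularized Lewis weights, and $b_q$ is an optimistic bonus. Given $x$ and $r$, the learner updates its cumulative estimate $H\in\mathbb R^{\mathcal X}$ and its distribution by
$$H\leftarrow H+r\,\kappa_q(\cdot,x)+b_q,\qquad q\leftarrow\operatorname*{argmax}_{p\in\mathcal Q}\{\langle p,H\rangle-\Phi(p)\}.\tag{2}$$

> **Algorithm 1: Lewis-FTRL**
>
> 1. Draw independent fair bits $\xi_0,\dots,\xi_{T-1}$. Call $t\in\{2,\dots,T-1\}$ a *center* if $(\xi_{t-2},\xi_{t-1},\xi_t)=(0,0,1)$. Centers are at least three apart, so their windows are disjoint.
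> 2. Initialize $H=0$ and $q=\operatorname{argmin}_{\mathcal Q}\Phi$.
> 3. In a round outside all windows, play a fresh draw from $q$.
> 4. In each window, draw $x$, $z$, and the mode afresh, and follow the table. After the window, apply (2).

**Regret upper bound.** Throughout, let $G=\Gamma(B^2T^2)+\log T$.

**Theorem 3.1 (General regret upper bound).** Suppose that Assumption 2.1 holds and $\mathcal X$ is finite. There is an absolute constant $C$ such that, for every sequence fixed in advance, Algorithm 1 satisfies
$$\bar R_T\le C\big(\Gamma(B^2T^2)+\log T\big)\log(64B^4NT)+11S.$$

The full proof is in Appendix D. The algorithm does not need to know the MIG.

For $S=0$, the bound is $O(K\log^2(KT))$ for $K$-armed bandits, by taking $k(x,x')=\mathbb 1\{x=x'\}$ and $B=\sqrt K$. It is $O(d\log T\log(NT))$ for linear bandits with $N$ actions and parameters in the unit ball of $\mathbb R^d$.

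**Proof overview of Theorem 3.1.** The first lemma shows that one window supplies both an estimate and extra reward.

**Lemma 3.2 (One window).** Fix $q$ and a center $t$. Let $\iota_t=\mathbb 1\{t\text{ is isolated}\}$, $v=\operatorname{Var}_q(f_t)$, and $g(x)=\mathbb E[r\mid x]$. Then:

1. $|r|\le2$, and $g=\theta^\top\varphi$ with $\|\theta\|_2\le1$.
2. $\mathbb E r^2\le\frac25v+4\iota_t$, and $\langle p-q,g\rangle\ge\frac15\langle p-q,f_t\rangle-2\iota_t$ for every distribution $p$.
3. The expected reward in the window is at least $\sum_{u=t-1}^{t+1}\langle q,f_u\rangle+(v-4\iota_t)/20$.

To use this lemma, an update must cost only a small multiple of $r^2$, even when $x$ is a rare action. The barrier $\Psi$ achieves this with a range of order $G$, whereas the range of the log-barrier grows with $N$. We write $D_\Psi$ for the Bregman divergence of $\Psi$.

**Lemma 3.3 (Kernelized Lewis barrier).** For every $q\in\mathcal Q$, the following hold.

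1. $A_q$ is unique, $\Psi$ is convex and differentiable, $-7G\le\Psi(q)\le0$, and $\langle q,b_q\rangle\le7G/T$.
2. If $g=\theta^\top\varphi$ with $\|\theta\|_2\le1$, then $\big|\sum_xq(x)\kappa_q(x',x)g(x)-g(x')\big|\le b_q(x')$ for all $x'$.
3. If $x\in\mathcal X$, $|r|\le2$, $h=r\kappa_q(\cdot,x)+b_q$, and $q'\in\mathcal Q$, then
$$\langle q'-q,h\rangle-\beta D_\Psi(q',q)\le10^{-3}(r^2+G/T^2).$$

**Lemma 3.4 (FTRL with residuals).** Start from $H=0$ and $q_0=\operatorname{argmin}_{\mathcal Q}\Phi$, and apply (2) with $(x_i,r_i)$ for $i=1,\dots,n$, where $n\le T$. Suppose that, conditionally on the past, $x_i\sim q_{i-1}$, $|r_i|\le2$, and $\mathbb E[r_i\mid x_i]=g_i(x_i)$. Suppose also that $g_i=\theta_i^\top\varphi$ is determined by the past and $\|\theta_i\|_2\le1$. Then, for an absolute constant $C_0$ and every $p\in\mathcal Q$,
$$\mathbb E\sum_i\langle p-q_{i-1},g_i\rangle\le C_0G\Lambda+10^{-3}\,\mathbb E\sum_ir_i^2-8\,\mathbb E\sum_i\mathrm{KL}(q_i\|q_{i-1}).$$

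These lemmas are proved in Appendices A–C. The extra reward cancels the $r_i^2$ terms. The negative KL terms absorb a one-round mismatch between the distribution played and the distribution analyzed.

**Extension to a continuous domain.** We discretize under the following condition. It holds on $[0,1]^d$ for the SE kernel and every Matérn kernel, because $x\mapsto k(x,\cdot)$ is Hölder continuous.

**Assumption 3.5.** The domain has a $1/T$-net of size $T^{O(1)}$ in the metric $\|k(x,\cdot)-k(x',\cdot)\|_k$.

Restricting to this net costs at most $B$ in regret and increases neither $\gamma_\tau$ nor $S$. Theorem 3.1 therefore gives the following.

**Corollary 3.6.** Under Assumptions 2.1 and 3.5 with $B=O(1)$, we have $\bar R_T\le O\big((\Gamma(T^2)+\log T)\log T\big)+11S$. In particular, if $S=0$, then
$$\bar R_T=\begin{cases}O\big((\log T)^{d+2}/(\log\log T)^d\big)&\text{for the SE kernel},\\ O\big(T^{d/(\nu+d)}\log T\big)&\text{for the }\nu\text{-Matérn kernel}.\end{cases}$$

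The Matérn exponent is smaller than $(\nu+d)/(2\nu+d)$ for all $\nu$ and $d$. It is below $1/2$ when $\nu>d$.

## 4 Lewis-FTRL against an adaptive adversary

Now let $T$ be even. Before round $2i-1$, the environment selects both $f_{2i-1}$ and $f_{2i}$ based on the history. The two functions need not be equal.

In each pair of rounds, the learner draws $x,z\sim q$ independently and selects one of three modes uniformly. It then applies (2).

1. Play $(x,z)$ and set $r=y_1-y_2$.
2. Play $(z,x)$ and set $r=y_2-y_1$.
3. Play $(z,[z:x]_{1/2+y_1/4})$ and set $r=0$.

**Theorem 4.1 (Adaptive adversary).** Under Assumption 2.1 with finite $\mathcal X$, this algorithm satisfies
$$\bar R_T\le CG\Lambda+\mathbb E\sum_{i=1}^{T/2}\|f_{2i}-f_{2i-1}\|_\infty^2$$
for an absolute constant $C$.

The full proof is in Appendix E. Changes between pairs are not charged, and the algorithm uses no equality tests.

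## 5 Lower bounds

For even $T\ge4$, let $R_T^*$ be the minimax regret over fixed sequences with $\|f_t\|_k\le1$ and $f_{2i-1}=f_{2i}$ for all $i$. A lower bound on $R_T^*$ applies to the settings of both Secs. 3 and 4.

**Theorem 5.1 (Lower bounds without isolated rounds).**

1. Let $k$ be continuous on a compact metric space, with $k(x,x)\le1$ and $1\in\mathcal H_k$. Then $R_T^*\ge c_0\,\Gamma(T)/(\log T)^{3/2}-1$, where $c_0>0$ depends only on $\|1\|_k$.
2. For every $\mu>0$, there is a kernel satisfying Assumption 3.5 with $\gamma_\tau=O(\tau^{1/(1+2\mu)})$, hence $\Gamma(T^2)=O(T^{1/(1+\mu)})$, and with $R_T^*=\Omega\big(T^{1/(1+\mu)}/(\log T)^{3/2}\big)$.
3. For the $\nu$-Matérn kernel on $[0,1]^d$ with $d\ge3$, $R_T^*=\Omega\big(T^{(d-2)/(\nu+d-2)}/\sqrt{\log T}\big)$.

The full proof is in Appendix F. Part 2 shows that the exponent in Corollary 3.6 cannot be improved using only a bound on the growth of the MIG.

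Part 1 yields a characterization, since $\Gamma(T)\ge\min\{\gamma_{\lfloor\sqrt T\rfloor},\sqrt T\}$. Under its conditions and Assumption 3.5, **polylogarithmic regret is achievable on sequences without isolated rounds if and only if the MIG is polylogarithmic.**

**Proof sketch.** We hide a signal of height $\epsilon$ under Gaussian noise of variance about $\epsilon$, redrawn for each pair. A much larger random constant is added to all actions. It limits what the first observation reveals about the noise, so the second query gains only a small fraction of $\epsilon$.

The next result, proved in Appendix G, addresses the term $11S$.

**Theorem 5.2 (Cost of isolated rounds).** Consider two actions with $k(x,x')=\mathbb 1\{x=x'\}$, and let $T$ be a multiple of five. For every $0<s\le\sqrt{T/40}$, there is a random oblivious sequence with $\|f_t\|_k\le1$ and $\mathbb ES=s$ on which every algorithm has expected regret at least $s/8$.

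## 6 Discussions

**Remaining gaps.** We do not determine the exact Matérn exponent; Tab. 1 shows the gap. Our general lower bound requires $1\in\mathcal H_k$. This covers Matérn kernels and the SE kernel with an offset, but not the plain SE kernel on a cube.

**Scope of the model.** Algorithm 1 uses the exact feedback of [10] and requires an oblivious adversary. The case of an adaptive adversary with hidden change times remains open. When $S$ exceeds $\sqrt{T\gamma_T}$, kernelized Exp3 has the better guarantee up to logarithms.

**Computational cost.** Each update solves a convex program over the discretized domain. We have not optimized its cost or the numerical constants.

## 7 Conclusion

We showed that keeping each reward function for two rounds changes the order of the regret in adversarial KB. For the SE kernel, it falls from $\sqrt T$ to a power of $\log T$, with no additional queries and no knowledge of the change times. The proof combines a three-round procedure that turns variance into reward with a barrier whose range is controlled by the information gain.

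## A Proof of Lemma 3.2

**Part 1.** In mode $j\le3$, we have $r=\chi_j(z)\big(f_{t+j-2}(x)-a_j(z)\big)$, where $|a_j|\le1$ and
$$\chi_1=\mathbb 1\{f_t(z)\ne f_{t+1}(z)\},\quad\chi_2=\mathbb 1\{f_{t-1}(z)=f_{t+1}(z)\},\quad\chi_3=\mathbb 1\{f_{t-1}(z)\ne f_t(z)\}.$$
Thus $|r|\le2$. Averaging over $z$ and the mode gives $g=\theta^\top\varphi$ with $\|\theta\|_2\le3\sqrt2/5\le1$. It also gives $\max g-\min g\le6/5$.

**Part 2.** If $t$ is isolated, use $r^2\le4$, $|\langle p-q,g\rangle|\le6/5$, and $\frac15|\langle p-q,f_t\rangle|\le2/5$.

Otherwise, $f_t=f_{t-1}$ or $f_t=f_{t+1}$. In either case, exactly one $\chi_j(z)$ equals one for each $z$.

- If $\chi_1(z)=1$, then $f_t\ne f_{t+1}$, so $f_{t-1}=f_t$.
- If $\chi_2(z)=1$, then $f_{t-1}(z)=f_t(z)=f_{t+1}(z)$.
- If $\chi_3(z)=1$, then $f_t\ne f_{t-1}$, so $f_{t+1}=f_t$.

In the corresponding mode, $r=f_t(x)-f_t(z)$. In the other four modes, $r=0$. Therefore $g=\frac15(f_t-\langle q,f_t\rangle)$ and $\mathbb Er^2=\frac25v$.

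**Part 3.** Every entry $x$ or $z$ of the table has law $q$. Since $x$ and $z$ are independent, playing $[z:x]_{1/2+a(z)/4}$ against a function $f$ has expected reward
$$\langle q,f\rangle+\mathbb E\Big[\Big(\tfrac12+\tfrac{a(z)}4\Big)\big(f(z)-\langle q,f\rangle\big)\Big]=\langle q,f\rangle+\tfrac14\operatorname{Cov}_q(a,f).$$
The expected excess over $\sum_u\langle q,f_u\rangle$ is thus $1/20$ times
$$\operatorname{Cov}_q(f_{t-1},f_t)+\operatorname{Cov}_q(f_t-f_{t-1},f_{t+1})=v+\operatorname{Cov}_q(f_t-f_{t-1},f_{t+1}-f_t).$$
The last covariance vanishes unless $t$ is isolated, and it is always at least $-4$. ∎

## B Proof of Lemma 3.3

We omit the subscript $q$. By concavity, $\sum_xq(x)^\alpha\le N^{1-\alpha}\le e$.

**Existence and uniqueness.** The first term of $F$ is nonpositive and tends to $-\infty$ when an eigenvalue of $A$ tends to $0$ or $\infty$. The second term is also nonpositive. Hence a maximizer exists and $\Psi\le0$.

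Two distinct positive definite matrices can be written as $UU^\top$ and $Ue^DU^\top$, with $U$ invertible and $D\ne0$ diagonal. Consider the path $A_s=Ue^{sD}U^\top$. Along it, $\log\det A_s$ is affine and $\operatorname{tr}A_s$ is strictly convex. Each $\|\varphi(x)\|_{A_s}^2$ is a nonnegative combination of exponentials, so it is log-convex and its positive powers are convex. Thus $F(q,A_s)$ is strictly concave in $s$, and the maximizer is unique.

The function $\Psi$ is a maximum of convex functions of $q$. The maximizers stay in a compact set as $q$ varies locally. Danskin's theorem therefore shows that $\Psi$ is differentiable, with $\partial\Psi/\partial q(x)=-w(x)/q(x)$.

**Optimality condition.** Setting the derivative in $A$ to zero gives
$$A^{-1}-I=\sum_x\frac{w(x)}{b(x)^2}\varphi(x)\varphi(x)^\top.\tag{3}$$
With the unit vectors $u_x=A^{1/2}\varphi(x)/b(x)$, this becomes
$$A+\sum_xw(x)u_xu_x^\top=I.\tag{4}$$
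In particular, $A\preceq I$ and $w(x)\le1$. Consequently,
$$q(x)b(x)=w(x)^{1/\alpha}/T\le w(x)/T.\tag{5}$$

**Part 1.** Let $\tau$ attain $\Gamma(B^2T^2)$. Take $\Sigma$ from (1) and set $A_*=\operatorname{diag}(\Sigma^{-1},T^{-2})\preceq I$. Then $-\frac12\log\det A_*\le G$. By the AM–GM inequality,
$$T^2\|\varphi(x)\|_{A_*}^2\le4\gamma_\tau\frac{B^2T^2}\tau+1\le\Gamma(B^2T^2)^2+1\le G^2.$$
Since $G\ge1$ and $\alpha\ge1/2$, we obtain $-\Psi(q)\le-F(q,A_*)\le G+2eG\le7G$. The first term of $F$ is nonpositive, so $\sum_xw(x)\le-\Psi(q)\le7G$. Now (5) gives $\langle q,b\rangle\le7G/T$.

**Part 2.** By (3),
$$\sum_xq(x)\kappa(x',x)g(x)=\varphi(x')^\top A(A^{-1}-I)\theta=g(x')-\varphi(x')^\top A\theta.$$
Moreover, $|\varphi(x')^\top A\theta|\le b(x')\|\theta\|_A\le b(x')$.

**Part 3.** We first bound the weights from below. Let $m=\min_xb(x)$. Since $1\le\|\varphi(x)\|_2^2\le2B^2$, Eq. (3) gives
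$$m^{-2}\le\|A^{-1}\|\le1+2B^2\sum_x(Tq(x))^\alpha b(x)^{\alpha-2}\le1+2eB^2T^\alpha m^{\alpha-2}.$$
Hence $1\le m^2+2eB^2(Tm)^\alpha$. If $Tm\le1/(64B^4)$, the right-hand side is at most $2^{-12}+e/4<1$, a contradiction. Therefore $w(x)^{1/\alpha}\ge1/(64B^4NT)=e^{-\Lambda}$, which implies $w(x)^{1-1/\alpha}\le e$.

By definition,
$$q(x')\kappa(x',x)=w(x)^{1-1/\alpha}\,w(x')^{1/\alpha}\,u_x^\top u_{x'}.$$
Together with (5), this yields
$$q(x')|h(x')|\le w(x')\big(e|r|\,|u_x^\top u_{x'}|+1/T\big)\le6w(x').\tag{6}$$
Eq. (4) gives $\sum_{x'}w(x')(u_x^\top u_{x'})^2\le1$. Hence
$$\sum_{x'}\frac{q(x')^2h(x')^2}{w(x')}\le2e^2r^2+\frac{14G}{T^2}\le15\Big(r^2+\frac G{T^2}\Big).\tag{7}$$

Next, $\Psi(q')\ge F(q',A_q)$ and the formula for $\nabla\Psi$ give
$$D_\Psi(q',q)\ge\sum_{x'}w(x')\,\ell\!\left(\frac{q'(x')}{q(x')}\right),\qquad \ell(\rho)=\rho-1-\frac{\rho^\alpha-1}\alpha.$$
The function $\ell$ is convex, with $\ell(1)=\ell'(1)=0$ and $\ell''(\rho)=\rho^{\alpha-2}/\Lambda\ge1/(4\Lambda)$ on $(0,2]$. Thus $\ell(\rho)\ge\min\{(\rho-1)^2,|\rho-1|\}/(8\Lambda)$ for all $\rho>0$. It follows that
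$$a(\rho-1)-\ell(\rho)\le2\Lambda a^2\qquad\text{whenever }|a|\le1/(8\Lambda).$$
Apply this with $\rho=q'(x')/q(x')$ and $a=q(x')h(x')/(\beta w(x'))$. This choice is allowed by (6), since $\beta\ge48\Lambda$. Multiplying by $\beta w(x')$, summing, and using (7), we obtain
$$\langle q'-q,h\rangle-\beta D_\Psi(q',q)\le\frac{30\Lambda}\beta\Big(r^2+\frac G{T^2}\Big).$$
Finally, $30\Lambda/\beta=10^{-3}$. ∎

## C Proof of Lemma 3.4

Let $h_i$ be the $i$th increment of $H$, and set $J_i(q)=\sum_{j\le i}\langle q,h_j\rangle-\Phi(q)$. The first-order optimality of $q_{i-1}$ on $\mathcal Q$ gives
$$J_i(q_i)=\langle q_i,h_i\rangle+J_{i-1}(q_i)\le\langle q_i,h_i\rangle+J_{i-1}(q_{i-1})-D_\Phi(q_i,q_{i-1}).$$
Summing and using $J_n(p)\le J_n(q_n)$ yields
$$\sum_i\langle p-q_{i-1},h_i\rangle\le\Phi(p)-\Phi(q_0)+\sum_i\big[\langle q_i-q_{i-1},h_i\rangle-D_\Phi(q_i,q_{i-1})\big].$$
Here $D_\Phi=\beta D_\Psi+8\,\mathrm{KL}$. By parts 1 and 3 of Lemma 3.3, the right-hand side is at most
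$$7\beta G+8\log N+G+10^{-3}\sum_ir_i^2-8\sum_i\mathrm{KL}(q_i\|q_{i-1}).$$
By part 2, the conditional mean of $h_i$ lies pointwise between $g_i$ and $g_i+2b_{q_{i-1}}$. The conditional mean of $\langle p-q_{i-1},h_i\rangle$ is therefore at least $\langle p-q_{i-1},g_i\rangle-14G/T$. Taking expectations completes the proof. ∎

## D Proof of Theorem 3.1

Fix $x^*\in\mathcal X$. Let $p\in\mathcal Q$ be the mixture of the point mass at $x^*$, with weight $1-1/T$, and the uniform distribution. Replacing $x^*$ by $p$ costs at most $2$.

**Timing.** Let $Z_t$ indicate that $t$ is a center. Let $q_t$ be the distribution after the updates of all centers up to $t$; for $t\le1$, it is the initial distribution. We use three facts.

1. If $Z_t=1$, then $Z_{t-1}=Z_{t-2}=0$, so the window uses $q_{t-3}=q_{t-2}=q_{t-1}$.
2. In every round $u$, the learner's current distribution is $q_{u-2}$.
3. $\mathbb EZ_t=1/8$, and $Z_t$ is independent of $q_{t-3}$.

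The third fact holds because the rewards are fixed in advance. Indeed, $q_{t-3}$ depends only on the bits up to $\xi_{t-3}$ and on the draws made in windows with centers up to $t-3$.

With all sums over $2\le t\le T-1$, define
$$Q=\sum_t\mathbb E\langle p-q_{t-3},f_t\rangle,\qquad V=\sum_t\mathbb E\operatorname{Var}_{q_{t-3}}(f_t),\qquad D=\sum_t\mathbb E\,\mathrm{KL}(q_t\|q_{t-1}).$$

**Cost of learning.** Apply Lemma 3.4 conditionally on the bits, and then average over them. Parts 1 and 2 of Lemma 3.2, with facts 1 and 3, give
$$\tfrac18\big(\tfrac15Q-2S\big)\le C_0G\Lambda+\tfrac{10^{-3}}8\big(\tfrac25V+4S\big)-8D.$$
Equivalently,
$$Q\le40C_0G\Lambda+V/500+10.02\,S-320D.\tag{8}$$

**Extra reward.** Part 3 of Lemma 3.2, with facts 1–3, gives
$$\mathbb E\sum_{t=1}^Tf_t(x_t)\ge\sum_{t=1}^T\mathbb E\langle q_{t-2},f_t\rangle+\frac{V-4S}{160}.\tag{9}$$

**One-round mismatch.** Let $\lambda=1/320$ and $|f|\le1$. The Donsker–Varadhan inequality and $e^a\le1+a+a^2$ for $|a|\le1$ give
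$$\lambda\langle q-q',f\rangle\le\mathrm{KL}(q'\|q)+\log\big\langle q,e^{-\lambda(f-\langle q,f\rangle)}\big\rangle\le\mathrm{KL}(q'\|q)+\lambda^2\operatorname{Var}_q(f).$$
Hence
$$\sum_{t=2}^{T-1}\mathbb E\langle q_{t-3}-q_{t-2},f_t\rangle\le320D+V/320.\tag{10}$$

**Aggregating the bounds.** The terms $\langle p-q_{t-2},f_t\rangle$ for $t=1$ and $t=T$ contribute at most $4$. By (8)–(10), the regret against $x^*$ is at most
$$6+40C_0G\Lambda+\Big(\frac1{500}+\frac1{320}-\frac1{160}\Big)V+\Big(10.02+\frac1{40}\Big)S.$$
The coefficient of $V$ is negative, which proves the theorem. ∎

## E Proof of Theorem 4.1

Condition on the past and on the pair $(f,f')=(f_{2i-1},f_{2i})$. Set $v=\operatorname{Var}_q(f)$ and $\delta=\|f'-f\|_\infty$.

The residual is $f(x)-f'(z)$, $f'(x)-f(z)$, or $0$, each with probability $1/3$. Thus $g=\mathbb E[r\mid x]$ equals $(f+f')/3$ plus a constant, and its coefficient vector has norm at most $2\sqrt2/3\le1$. Also,
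$$\mathbb Er^2\le\tfrac23(4v+2\delta^2)\le3v+2\delta^2.$$
As in Appendix A, the expected reward of the pair exceeds $\langle q,f+f'\rangle$ by
$$\tfrac1{12}\operatorname{Cov}_q(f,f')\ge\tfrac1{12}\big(v-\delta\sqrt v\big)\ge\tfrac1{24}(v-\delta^2).$$

Let $V$ and $W$ be the expected sums of $v$ and $\delta^2$ over the pairs. With $p$ as in Appendix D, Lemma 3.4 gives
$$\bar R_T\le2+3C_0G\Lambda+0.009V+0.006W-(V-W)/24\le2+3C_0G\Lambda+W.\qquad∎$$

## F Proof of Theorem 5.1

Let $L=\log T$. All three parts use the following lemma.

**Lemma F.1.** Under the conditions of part 1, there is $c>0$, depending only on an upper bound on $\|1\|_k$, with the following property. Let $s$ be a random element of $\mathcal H_k$ with the same law as $-s$, and let $g$ be a centered Gaussian element of $\mathcal H_k$. Suppose that, for some $\epsilon>0$ and all $x,x'$:

- **(a)** $\|s\|_k\le1/3$, $\|s\|_\infty\le\epsilon$, and $\max s-\min s\ge\epsilon/2$ almost surely.
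- **(b)** $\mathbb E\|g\|_k^2\le c/L$ and $\mathbb Eg(x)^2\le c\epsilon/\sqrt L$.
- **(c)** $\mathbb Es(x)^2\le c/(TL)$ and $\mathbb E(s(x)-s(x'))^2\le(c/T)\,\mathbb E(g(x)-g(x'))^2$.

Then $R_T^*\ge T\epsilon/8-1$.

*Proof.* Set $c_1=1/(72\|1\|_k^2)\le1/72$ and $\sigma^2=c_1/L$, and take $c\le c_1/2$. Let $v=\sup_x\mathbb Eg(x)^2$. By (b), $v\le\mathbb E\|g\|_k^2\le\sigma^2/2$.

Draw $s$ once. In each pair of rounds, use the reward function $s+\eta$. Here $\eta=g+\zeta$ is drawn afresh, and $\zeta\sim\mathcal N(0,\sigma^2)$ is an independent constant. We first ignore the norm constraint and compare the learner with a maximizer of $s$. By symmetry and (a), this comparator earns at least $T\epsilon/4$ in expectation. The constant $\zeta$ contributes zero in expectation to both sides.

*Reward from the noise.* Condition on $s$, the past, and the learner's internal randomness. The first query $x$ of a pair satisfies $\mathbb Eg(x)=0$. The second query is a function of $\eta(x)$. For every $x'$, Gaussian conditioning gives
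$$\big|\mathbb E[g(x')\mid\eta(x)]\big|\le\frac{v\,|\eta(x)|}{\mathbb E\eta(x)^2}.$$
Thus the learner earns at most $v/\sigma\le c\epsilon/\sqrt{c_1}$ per pair from $g$.

*Reward from the signal.* Consider a functional $\ell(f)=af(x)+a'(f(x')-f(x))$, and let $I=\mathbb E(g(x')-g(x))^2$. Using $(u+u')^2\ge u'^2/2-u^2$, we have
$$\mathbb E\ell(\eta)^2\ge a^2(\sigma^2-v)+\tfrac12a'^2I\ge\tfrac12(a^2\sigma^2+a'^2I).$$
By (c),
$$\mathbb E\ell(s)^2\le\frac{2c}T\Big(\frac{a^2}L+a'^2I\Big)\le\frac{4c}{c_1T}\,\mathbb E\ell(\eta)^2.\tag{11}$$

Let $\mathbb P_1$ be the joint law of $s$ and the history. Let $\mathbb P_0$ be this law when $s$ is omitted from the rewards. Given the past and the query, each observation is Gaussian with variance $\mathbb E\ell(\eta)^2$ under both laws, and its two means differ by $\ell(s)$. For the first query of a pair, $\ell(f)=f(x)$. For the second, $\ell(f)=f(x')-\varrho f(x)$, where $\varrho$ is the regression coefficient of $\eta(x')$ on $\eta(x)$.

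Under $\mathbb P_0$, the functional $\ell$ is independent of $s$. If the variance is zero, then $\ell(s)=0$ almost surely by (11). The chain rule and (11) therefore give $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2c/c_1$.

By symmetry, $\mathbb E_0s(x_t)=0$. Pinsker's inequality then gives $\mathbb E_1s(x_t)\le2\epsilon\sqrt{c/c_1}$. For small enough $c$, the expected regret is at least $T\epsilon/8$.

*Norm constraint.* We have $\mathbb E\|\eta\|_k^2\le1/(36L)$. The ratio $\|\eta\|_k^2/\mathbb E\|\eta\|_k^2$ is a convex combination of $\chi_1^2$ variables. Jensen's inequality thus gives $\mathbb E\exp(9L\|\eta\|_k^2)\le\sqrt2$, so $\mathbb P(\|\eta\|_k>2/3)\le\sqrt2\,T^{-4}$.

Hence some reward function has norm above one with probability at most $T^{-3}$. On that event, replace the whole sequence by zeros. The regret has second moment at most $4T^2$. By Cauchy–Schwarz, the replacement changes its mean by at most $2T^{-1/2}\le1$. ∎

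Below, $c$ is the constant of Lemma F.1, and $c'>0$ is sufficiently small. Each sign $\pm$ is uniform and independent.

**Part 1.** Write $\Gamma=\Gamma(T)$, and note that $\Gamma\le\gamma_2+T/2\le T$. Let $m=\Gamma/(3L)$. If $m<4$, the claim follows from $R_T^*\ge0$ for small $c_0$. Otherwise, set $\tau=\lceil2T/\Gamma\rceil\le3T$. Then $\Gamma/3\le T/\tau\le\Gamma/2$, so $\gamma_\tau\ge\Gamma/2$.

Let $\psi(x)=k(x,\cdot)$. Choose a probability measure $\pi$ maximizing $\log\det(I+\tau M)$, where $M=\int\psi\otimes\psi\,d\pi$. It exists by compactness and continuity. Set $U=M+I/\tau$ and $n=\operatorname{tr}(MU^{-1})$. First-order optimality gives $\|\psi(x)\|_{U^{-1}}^2\le n$ for all $x$, with equality $\pi$-almost surely.

The eigenvalues of $M$ are at most one, and $\log(1+u)\le\frac u{1+u}(1+\log(1+u))$ for $u\ge0$. Hence
$$\Gamma\le2\gamma_\tau\le\log\det(I+\tau M)\le n\big(1+\log(1+\tau)\big)\le3Ln.$$
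Thus $4\le m\le\min\{n,T/\tau\}$.

Set $\epsilon=c'm/(T\sqrt L)$, draw $z\sim\pi$, and let $s=\pm(\epsilon/n)U^{-1}\psi(z)$. Cauchy–Schwarz, $U^{-2}\preceq\tau U^{-1}$, and $U^{-1}MU^{-1}\preceq U^{-1}$ give
$$\|s\|_\infty=|s(z)|=\epsilon,\qquad\|s\|_k^2\le\frac{\epsilon^2\tau}n\le\frac{c'^2}{TL},\qquad\mathbb Es(x)^2\le\frac{\epsilon^2}n,\qquad\int s^2\,d\pi\le\frac{\epsilon^2}n.$$
Since $n\ge4$, some point has $|s|\le\epsilon/2$. This proves (a).

Let $g$ have covariance $(T/c)\,\mathbb E[s\otimes s]$. Then (c) holds, using $s(x)^2\le\|s\|_k^2$. Moreover,
$$\mathbb E\|g\|_k^2\le\frac{c'^2}{cL},\qquad\mathbb Eg(x)^2\le\frac{T\epsilon^2}{cn}\le\frac{c'\epsilon}{c\sqrt L}.$$
This proves (b), and Lemma F.1 gives the claim.

**Part 2.** For $j\ge1$, take disjoint sets $\mathcal X_j$ of size $2^j$. By the Gilbert–Varshamov bound, there are unit vectors $(u_x)_{x\in\mathcal X_j}$ at pairwise distance at least one in a space of dimension $O(j)$. Use orthogonal spaces for different $j$, and let $(e_x)$ be a further orthonormal family. Define the kernel by the features
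$$\psi(x)=\tfrac1{\sqrt3}\big(1,\ 2^{-j\mu/2}u_x,\ 2^{-j\mu}e_x\big),\qquad x\in\mathcal X_j,$$
and add the limit point $(1,0,0)/\sqrt3$. The domain is compact, $\|1\|_k\le\sqrt3$, and Assumption 3.5 holds.

The map $K\mapsto\log\det(I+K)$ is subadditive on positive semidefinite matrices. It is at most $D\log(1+\operatorname{tr}K/D)$ when $K$ has rank at most $D$. Therefore
$$2\gamma_\tau\le\log(1+\tau)+\sum_jO(j)\log(1+\tau2^{-j\mu})+\sum_j2^j\log\big(1+\tau2^{-j(1+2\mu)}\big)=O\big(\tau^{1/(1+2\mu)}\big).$$

Let $j$ be minimal with $2^{j(1+\mu)}\ge T$. Set $\epsilon=c'2^{-j\mu}L^{-3/2}$ and $v=c\epsilon/\sqrt L$. Let $s=\pm\epsilon\mathbb 1_{\{z\}}$ with $z$ uniform on $\mathcal X_j$. Let $g(x)=\sqrt v\,\omega^\top u_x$ on $\mathcal X_j$ and $g=0$ elsewhere, where $\omega$ is a standard Gaussian vector.

Then $\|s\|_k\le\sqrt3c'$ and $\mathbb E\|g\|_k^2=O(jv2^{j\mu})=O(cc'/L)$, which gives (a) and (b). Both second moments of $s$ in (c) are at most $2\epsilon^22^{-j}\le2c'\epsilon/(TL^{3/2})$. Whenever an increment of $s$ can be nonzero, the corresponding increment of $g$ has variance at least $v$. Hence (c) holds, and $T\epsilon=\Omega(T^{1/(1+\mu)}L^{-3/2})$.

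**Part 3.** The Matérn RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm [11]. In particular, it contains the affine functions.

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ with $\phi(0)=1$ and support in the ball of radius $1/4$. Set
$$h=T^{-1/(\nu+d-2)},\qquad\epsilon=c'h^\nu/\sqrt L,\qquad v=c\epsilon/\sqrt L.$$
Let $s(x)=\pm\epsilon\,\phi((x-z)/h)$ with $z$ uniform on the cube. Let $g(x)=\sqrt{v/d}\;\omega^\top x$ with $\omega$ standard Gaussian.

Scaling gives $\|s\|_k=O(\epsilon h^{-\nu})=O(c')$, so (a) holds. We have $\mathbb E\|g\|_k^2=O(v)=O(cc'/L)$ and $\mathbb Eg(x)^2\le v$, so (b) holds. Finally,
$$\mathbb Es(x)^2=O(\epsilon^2h^d),\qquad\mathbb E(s(x)-s(x'))^2\le\epsilon^2h^{d-2}\|\nabla\phi\|_{L^2}^2\|x-x'\|_2^2.$$
Since $\epsilon h^{d-2}=c'/(T\sqrt L)$ and $\mathbb E(g(x)-g(x'))^2=(v/d)\|x-x'\|_2^2$, condition (c) holds. Lemma F.1 completes the proof. ∎

## G Proof of Theorem 5.2

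Let $m=T/5$ and $\zeta=s/m\le1/\sqrt{8m}$. Draw $j\in\{1,2\}$ uniformly. Divide time into $m$ blocks, each with reward vectors
$$(0,0),\quad(0,0),\quad Y,\quad(\tfrac12,\tfrac12),\quad(\tfrac12,\tfrac12).$$
Independently in each block, $Y=e_j/2$ with probability $\zeta$. Otherwise, $Y$ is $(0,0)$ or $(\frac12,\frac12)$ with equal probability. A round is isolated exactly when it is a middle round with $Y=e_j/2$, so $\mathbb ES=s$.

Only middle rounds carry information or regret. In such a round, twice the reward is Bernoulli with mean $(1+\zeta)/2$ for action $j$ and $(1-\zeta)/2$ for the other action. The KL divergence between the histories under the two values of $j$ is therefore at most $4m\zeta^2\le1/2$.

By Pinsker's inequality, the learner selects the wrong action with probability at least $1/4$ in each middle round. Each such selection costs $\zeta/2$ in expectation. The expected regret is thus at least $m\zeta/8=s/8$. ∎
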